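# Quantum capacity is the noise threshold for exponential memory advantage in sequence learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entanglement can replace classical memory in sequence learning. We determine when an exponential saving survives noise that acts on the quantum memory at every token. For independent noise, the threshold is exactly the point where the quantum capacity vanishes. At zero capacity, every $n$-qubit sequence model over a fixed alphabet, with arbitrary operations between noise layers, can be simulated on exponentially long inputs with $O(n^3)$ bits of classical memory. At positive capacity, some models require $2^{\Omega(n)}$ bits. For arbitrary correlated noise, the largest possible advantage is polynomially related to the largest dimension $K$ of a quantum code with error at most $1/K$. Superpolynomial memory advantage therefore requires that the noise be correctable. The proof rests on a new strengthening of the data-processing inequality: a channel that nearly preserves the mutual information of an entangled mixed state admits a quantum code whose dimension matches that entanglement.

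## I. Introduction

A model that reads a long sequence must carry information from early tokens to later ones. Zhao and Deng [1] turned this bottleneck into an unconditional learning advantage. Their quantum model solves a translation task using $2n$ Bell pairs, while classical autoregressive and encoder-decoder models need $\Omega(n)$ bits of memory. The advantage tolerates depolarizing gate noise up to about $0.0064$. They asked how efficiently entanglement can be traded for advantage in general.

Without noise, the answer is exponential. Contextuality gives polynomial separations [2], and communication complexity shows that $n$ qubits can be worth $\Omega(2^n)$ bits [3,4]. Exponential memory separations are also known for learning from samples [5]. However, a model that outperforms $2^{\Omega(n)}$ bits must read exponentially many tokens, and its qubits decohere while it does so. The practical question is what $n$ *noisy* qubits are worth.

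Existing limitations do not answer this question. They typically forbid fresh ancillas, restrict the gates, or need noise strong enough to make each gate separable [6]. For unrestricted operations, Fawzi, Müller-Hermes and Shayeghi [7] proved that fault tolerance is impossible at zero quantum capacity. They also proved that every non-unitary qubit noise destroys stored quantum information after exponentially many steps. Neither statement gives a small classical model, because a model with classical inputs and outputs never has to protect an unknown qubit.

Zero capacity also does not make a channel classical. Such channels can carry secret keys, and two of them can have positive capacity together [8]. They can preserve entanglement through any fixed number of compositions [9]. When the data are quantum, a lossy memory of zero capacity can still give an exponential learning advantage [10].

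We show that, for sequence models with classical data, quantum capacity is nevertheless the exact criterion. The main contribution is a classical simulation of every noisy quantum sequence model, at a cost controlled by the codes that the noise admits. It assumes nothing about the architecture or the form of the noise within a step. The converse separation combines a code with a version of the Fourier sampling task of Refs. [3,4].

## II. Results

### A. Framework and models

A *quantum sequence model* has a memory $A$ of $n$ qubits, initially in an arbitrary state. This state may contain stored Bell pairs, as in Ref. [1]. At each position, a noise channel $\mathcal N:A\to B$ acts on the memory. The model then reads a token $x_t$ and applies an arbitrary quantum instrument from $B$ to $A$, depending on $t$ and $x_t$. The outcome $y_t$ is the output token. Measurements, resets and error correction are all allowed. The model is *weight-shared* if its instruments do not depend on $t$.

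A *classical model with $c$ bits* is a randomized machine that reads and writes tokens in the same order and keeps $c$ bits between positions. It *$\varepsilon$-simulates* a quantum model if, for every input of length $L$, the distributions of their entire output sequences differ by at most $\varepsilon$ in total variation. The *score* on a translation task is the probability of producing a valid output. An $\varepsilon$-simulation preserves the score on every task to within $\varepsilon$.

We let $b\ge1$ be the number of bits in a pair $(x_t,y_t)$, and put
$$\lambda=\lceil 2\log(2L/\varepsilon)\rceil ,\qquad 0<\varepsilon<1 .$$
Here $\log$ has base two. The quantum capacity $Q$ is measured in qubits, and entropies are measured in nats.

### B. The noise threshold

**Theorem 1 (Noise threshold).** *Let $\mathcal N=\mathcal E^{\otimes n}$, where $\mathcal E$ is any channel with a qubit input.*

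*(a) If $Q(\mathcal E)=0$, every quantum sequence model can be $\varepsilon$-simulated with $O(bn^2\lambda+\lambda^2)$ bits.*

*(b) If $Q(\mathcal E)>0$, then for all large $n$ there is a translation task, with $b=O(1)$ and $L\le 2^n$, on which a weight-shared quantum model scores at least $0.56$. Every classical model that scores at least $0.51$ needs $2^{\Omega(n)}$ bits.*

For fixed alphabets, constant $\varepsilon$ and $L\le2^{O(n)}$, the worst-case classical cost is thus either $O(n^3)$ or exponential.

For qubit loss and for amplitude damping, the transition is at strength exactly $1/2$ [11]. For depolarizing noise, parametrized as in Ref. [1], it is at the capacity threshold, which lies between $0.189$ and $0.25$ [12]. These figures concern noise on the memory between ideal operations, so they are not directly comparable with the gate-noise figure of Ref. [1].

### C. The exchange rate

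Let $\theta_K=\theta_K(\mathcal N)$ be the least error of a $K$-dimensional code for one noise layer:
$$\theta_K=1-\max_{\mathcal C,\mathcal D}\ \langle\phi_K|(\mathrm{id}\otimes\mathcal D\mathcal N\mathcal C)(\phi_K)|\phi_K\rangle .$$
Here $\phi_K$ is maximally entangled in dimension $K$, and $\mathcal C,\mathcal D$ range over encoding and decoding channels. Define
$$K_\star=\max\{K\ge1:\theta_K\le 1/K\}.$$
Since $\theta_K\ge1-2^n/K$, we have $K_\star\le 2^n+1$.

**Theorem 2 (Exchange rate).** *Let $\mathcal N$ be any channel on $n$ qubits.*

*(a) Every quantum sequence model can be $\varepsilon$-simulated with*
$$O\!\left(b\lambda^2\min\{K_\star^3n^2,\ 2^{Q(\mathcal N)}n^4\}\right)\ \text{bits}.$$

*(b) If $K_\star$ exceeds an absolute constant, there is a task with $b=O(1)$ and $L\le K_\star/400$ on which a weight-shared quantum model scores at least $0.56$. Every classical model that scores at least $0.51$ needs $\Omega(K_\star/\log K_\star)$ bits.*

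For fixed alphabets and exponential lengths, a noisy memory can therefore be worth superpolynomially many bits if and only if $K_\star$ is superpolynomial. Under independent noise, $n$ qubits are never worth more than $2^{nQ(\mathcal E)}\mathrm{poly}(n)$ bits. For every $\delta>0$, sufficiently weak constant noise allows a separation of $2^{(1-\delta)n}$ bits (Lemma 6).

### D. Entanglement that cannot be corrected must leak

For a positive operator $\rho_{RA}$, define
$$G_K(\rho)=\inf\sum_j\|v_j-u_j\|^2 .$$
The infimum runs over finite decompositions $\rho=\sum_j|v_j\rangle\langle v_j|$ and vectors $u_j$ of Schmidt rank less than $K$. For $K=2$ this is the geometric measure of entanglement.

**Theorem 3 (Leakage inequality).** *Let $\mathcal N:A\to B$ be a channel with $\dim A=D\ge2$. For every state $\rho_{RA}$ and integer $K\ge2$,*
$$I(R:A)_\rho-I(R:B)_{\mathcal N(\rho)}\ \ge\ \frac{\theta_K(\mathcal N)^2\,G_K(\rho)^2}{2400\,K\ln D}.$$

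When the left side vanishes, the conclusion follows from the structure of exact quantum Markov chains [13]. For pure states, Schumacher and Westmoreland obtained approximate error correction from a small loss of information [14]. For mixed states, a small loss gives a recovery map for that particular state [15], but this map need not define a code. The exact structure theorem also has no dimension-independent approximate version [16]. Kitaev [17] extracts an algebra from a channel that is almost idempotent in diamond norm, a worst-case hypothesis that is unavailable here.

Theorem 3 extracts a code from a single mixed state, and loses only a factor $\ln D$. This logarithmic dependence is what makes the simulation polynomial in $n$.

## III. Discussion

The existence of a superpolynomial memory advantage is a property of the noise alone. If the noise has no good code of superpolynomial dimension, no choice of architecture or training procedure can create such an advantage. Polynomial advantages, including that of Ref. [1], are not excluded.

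Our results concern memory. They do not bound the running time of the classical simulator or the cost of training either model. Inputs are arbitrary, but they are not chosen in response to earlier outputs. Ideal operations between noise layers strengthen the simulation results, while they are an idealization in the separation results.

The exact exponent remains open. If $K_\star=2^{rn+o(n)}$ for $\mathcal E^{\otimes n}$, Theorem 2 places it between $r$ and $\min\{3r,Q(\mathcal E)\}$. We also do not know whether the cubic bound at zero capacity can be made linear.

## IV. Methods

### A. From small leakage to a code

The blocks of $\sqrt{\rho_{RA}}$ define an auxiliary channel on $A$. If $\mathcal N$ loses little mutual information, the Kraus operators of this channel are nearly compatible with $\mathcal N$. We express their incompatibility through a four-point function that is symmetric in the two channels. The spectral theorem then shows that it grows only linearly when the auxiliary channel is iterated.

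We iterate the channel on a purification of $\rho_A$, measuring the emitted register each time. Entanglement of $\rho_{RA}$ forces this register to have $K$-dimensional maximally mixed components. The purifying system has at most $\ln D$ entropy to lose, so most of these components are almost uncorrelated with it. Such a component gives a code.

### B. From leakage to a classical model

Mutual information with a reference is at most $2\ln D$. By Theorem 3, after $O(Kn^2/\theta_K^2)$ steps the model has Kraus operators of rank less than $K$, up to a remainder of weight $1/2$. Over successive blocks the ranks add, while the remainders multiply. The memory then lies very close to a small subspace determined by recent tokens and a short label. The simulator stores those tokens, the label, and one vector in that subspace.

### C. From a code to an advantage

The quantum model writes its input into the phases of an encoded state, correcting errors after every token. It then samples a large Fourier coefficient. A hypercontractive estimate shows that a short classical memory cannot locate such a coefficient.

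# Supplementary Materials

## I. Preliminaries

All spaces are finite dimensional. Norms and inner products of matrices, and of families of matrices, are Hilbert–Schmidt unless marked otherwise. We write $F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1^2$, and $S(\alpha\|\beta)$ for relative entropy. We use Uhlmann's theorem, the triangle inequality for $\sqrt{1-F}$, and $S(\alpha\|\beta)\ge-\ln F(\alpha,\beta)$.

### A. The entanglement measure

The function $G_K$ is homogeneous. It is convex, because decompositions can be concatenated. For an instrument $\{\Lambda_y\}$ on either subsystem,
$$\sum_yG_K(\Lambda_y(\rho))\le G_K(\rho),$$
as one sees by applying its Kraus operators to both $v_j$ and $u_j$.

It is also continuous. Every decomposition, padded with zero vectors, has the form $v_j=\sqrt\rho f_j$ with $\sum_j|f_j\rangle\langle f_j|=1$. Using the same $f_j$ for $\rho'$ gives $|\sqrt{G_K(\rho)}-\sqrt{G_K(\rho')}|\le\|\sqrt\rho-\sqrt{\rho'}\|$.

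### B. A variational distance

For states $\alpha,\beta$, let
$$\Delta(\alpha,\beta)=\sup_{Z=Z^\dagger}\big[2\operatorname{tr}Z(\alpha-\beta)-\operatorname{tr}Z^2(\alpha+\beta)\big].$$
Optimizing the eigenvalues of $Z$ shows that $\Delta$ is the largest value of $\sum_i(p_i-q_i)^2/(p_i+q_i)$ over projective measurements with outcome distributions $p,q$. Each summand lies between $(\sqrt{p_i}-\sqrt{q_i})^2$ and twice that number. The least value of $\sum_i\sqrt{p_iq_i}$ is $\sqrt F$ [18]. Hence
$$1-F\le\Delta\le4(1-\sqrt F)\le2S(\alpha\|\beta).\tag{1}$$

## II. The leakage inequality

By continuity, we may assume $\rho_{RA}>0$. Put $\rho=\rho_A$, $\sigma=\mathcal N(\rho)$ and $\sigma_{RB}=\mathcal N(\rho_{RA})$. Restrict $B$ to the support of $\sigma$, so that $\sigma_{RB}>0$. Let $\eta=I(R:A)-I(R:B)$.

### A. The defect

Define
$$\hat{\mathcal N}(X)=\sigma^{-1/4}\mathcal N(\rho^{1/4}X\rho^{1/4})\sigma^{-1/4},\qquad \hat\Phi=\hat{\mathcal N}^\dagger\hat{\mathcal N}.$$
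If $n_i$ are Kraus operators of $\mathcal N$, then $\hat\Phi$ has Kraus operators $J_a=\rho^{1/4}n_i^\dagger\sigma^{-1/2}n_j\rho^{1/4}$, where $a=(i,j)$. This family is closed under adjoints.

The operators $p_a=\rho^{1/4}J_a\rho^{-1/4}$ are Kraus operators of the channel $\Phi$ obtained by following $\mathcal N$ with its Petz recovery map. Thus $\hat\Phi$ is positive semidefinite and similar to a channel, which gives $0\le\hat\Phi\le1$. Also $\hat\Phi(\sqrt\rho)=\sqrt\rho$.

We identify a $D\times D$ matrix $X$ with a vector in $A\otimes\bar A$ whose marginal on $A$ is $XX^\dagger$. A family $\xi=(\xi_i)$ is then a vector in $C\otimes A\otimes\bar A$, where $C$ holds the index. Its *defect* is
$$\ell(\xi)=\sum_i\langle\xi_i,(1-\hat\Phi)\xi_i\rangle\ge0 .$$
The defect depends linearly on the marginal of $\xi$ on $A\bar A$. For a block matrix, it means the defect of the family of blocks.

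The next two lemmas adapt the complex-interpolation method for recovery maps [19].

**Lemma 1 (Small leakage gives small defect).** $\ell(\sqrt{\rho_{RA}})\le2\eta$.

*Proof.* Let $V$ be a Stinespring isometry of $\mathcal N$. On the strip $0\le\operatorname{Re}z\le1/2$, consider the bounded analytic function
$$g(z)=\sigma_{RB}^{z}\,\sigma^{-z}\,V\rho^{z}\rho_{RA}^{1/2-z}.$$
Its norm is $1$ on the left boundary. Its norm is also $1$ on the right boundary, because $\mathcal N(\rho)=\sigma$. Hence $u(z)=1-\operatorname{Re}\langle g(0),g(z)\rangle$ is nonnegative and harmonic. Differentiation at zero gives $u(x)=\eta x+O(x^2)$ for real $x$.

The map $z\mapsto e^{2\pi iz}$ takes the strip to the upper half-plane. For $0<x<1/4$, the images of $x$ and $1/4$ are at hyperbolic distance $\ln\cot(\pi x)$. Harnack's inequality gives $u(1/4)\le\cot(\pi x)u(x)$. Letting $x\to0$, we obtain $\|g(1/4)\|\ge1-\eta/\pi$. Finally,
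$$\|g(1/4)\|^2=\langle\sqrt{\sigma_{RB}},\hat{\mathcal N}\sqrt{\rho_{RA}}\rangle\le\|\hat{\mathcal N}\sqrt{\rho_{RA}}\| .$$
The defect is therefore at most $1-\|g(1/4)\|^4\le4\eta/\pi$. ∎

**Lemma 2 (Small defect gives recovery).** *Let $\xi\in C\otimes A\otimes\bar A$ be a unit vector with marginal $\alpha$ on $CA$. There is a channel $\Phi_s$ on $A$ that factors through one use of $\mathcal N$ and satisfies $F(\Phi_s(\alpha),\alpha)\ge1-8\ell(\xi)$.*

*Proof.* View $\xi$ as a block column, so that $\alpha=\xi\xi^\dagger$, and set $\beta=\xi^\dagger\xi$. Polar decomposition gives $\xi=\alpha^{1/4}U\beta^{1/4}$ for a partial isometry $U$. Hence
$$1-\ell(\xi)=\sum_a\big\langle\beta^{1/4}J_a\beta^{1/4},\,U^\dagger\alpha^{1/4}J_a\alpha^{1/4}U\big\rangle .$$
We have $\sum_a\|\beta^{1/4}J_a\beta^{1/4}\|^2=\langle\sqrt\beta,\hat\Phi\sqrt\beta\rangle\le1$. By Cauchy–Schwarz,
$$\sum_a\|\alpha^{1/4}J_a\alpha^{1/4}\|^2\ge1-2\ell(\xi).\tag{2}$$

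Put $g(z)=(\alpha^z\rho^{-z}p_a\rho^z\alpha^{1/2-z})_a$, with powers of $\alpha$ taken on its support. The left side of (2) is $\|g(1/4)\|^2$. For real $s$, define
$$p_{a,s}=\rho^{-is}p_a\rho^{is},\qquad q_{a,s}=\rho^{-1/2}p_{a,s}\rho^{1/2}.$$
The $q_{a,s}$ are the adjoints of the $p_{a,s}$ in a different order. Thus $\sum_ap_{a,s}^\dagger p_{a,s}=\sum_aq_{a,s}q_{a,s}^\dagger=1$, and $\|g\|\le1$ on both boundaries.

Let $\Phi_s$ have Kraus operators $p_{a,s}$. It is $\Phi$ preceded and followed by unitaries, so it factors through $\mathcal N$. The families $(\sqrt\alpha\,q_{a,s})_a$ and $(p_{a,s}\sqrt\alpha)_a$ purify $\alpha$ and $\Phi_s(\alpha)$. Therefore
$$|\langle g(\tfrac12+is),g(is)\rangle|=\Big|\sum_a\langle\sqrt\alpha\,q_{a,s},p_{a,s}\sqrt\alpha\rangle\Big|\le\sqrt{F(\Phi_s(\alpha),\alpha)}.$$
By the Poisson formula, $g(1/4)$ is an average over $s$ of $\frac12[g(is)+g(\frac12+is)]$. So for some $s$,
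$$1-2\ell(\xi)\le\|g(1/4)\|^2\le\tfrac12\Big(1+\sqrt{F(\Phi_s(\alpha),\alpha)}\Big),$$
which proves the claim. ∎

### B. Linear growth of the defect

Write $\sqrt{\rho_{RA}}=\sum_{r,r'}|r\rangle\langle r'|\otimes X_\mu$, where $\mu=(r,r')$. The family $(X_\mu)$ is closed under adjoints, and $\sum_\mu X_\mu X_\mu^\dagger=\rho$. The operators $h_\mu=X_\mu\rho^{-1/2}$ therefore satisfy
$$\sum_\mu h_\mu^\dagger h_\mu=1,\qquad\sum_\mu h_\mu\rho h_\mu^\dagger=\rho.\tag{3}$$
Let $\ell_t$ be the defect of the family of all products $h_{\mu_t}\cdots h_{\mu_1}\sqrt\rho$.

**Lemma 3.** $\ell_t\le2t\eta$.

*Proof.* Put $H_\mu=\rho^{-1/4}X_\mu\rho^{-1/4}$ and $\hat\Psi(Y)=\sum_\mu H_\mu YH_\mu^\dagger$. This map is self-adjoint and similar to the channel with Kraus operators $h_\mu$. Its spectrum therefore lies in $[-1,1]$.

For a word $w=(\mu_t,\dots,\mu_1)$, the corresponding product equals $\rho^{1/4}H_w\rho^{1/4}$, where $H_w=H_{\mu_t}\cdots H_{\mu_1}$. Set $Y_a=\rho^{1/4}J_a\rho^{1/4}$. Cyclicity of the trace exchanges the roles of the two channels:
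$$1-\ell_t=\sum_{w,a}\operatorname{tr}\big(\rho^{1/4}H_w^\dagger\rho^{1/4}J_a\rho^{1/4}H_w\rho^{1/4}J_a^\dagger\big)=\sum_a\langle Y_a,\hat\Psi^tY_a\rangle .$$
The case $t=0$ gives $\sum_a\|Y_a\|^2=1$. Since $1-x^t\le t(1-x)$ on $[-1,1]$, we get $\ell_t\le t\ell_1$. Lemma 1 gives $\ell_1\le2\eta$. ∎

The spectral step is the one behind Ball's Markov-type inequality for Hilbert space [20].

### C. Random measurements detect correlation

**Lemma 4.** *Let $\omega_{C\bar A}$ have marginals $\pi=1/K$ on $C=\mathbb C^K$, $K\ge2$, and $\beta$ on $\bar A$. For a Haar-random unit vector $v\in C$, let $\beta_v=K\langle v|\omega|v\rangle$, and put $\chi=S(\beta)-\mathbb E\,S(\beta_v)$. Then $1-F(\omega,\pi\otimes\beta)\le9K\chi$.*

*Proof.* Given a Hermitian $Z$, write $Z=Z_0+1\otimes Z_1$ with $\operatorname{tr}_CZ_0=0$. Set
$$a_0=\operatorname{tr}(\pi\otimes\beta)Z_0^2,\qquad a_1=\operatorname{tr}\beta Z_1^2,\qquad a_2=\operatorname{tr}\omega Z^2 .$$
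Their sum is $m=\operatorname{tr}Z^2(\omega+\pi\otimes\beta)$.

Let $Z_v=\langle v|Z_0|v\rangle$. The second and third Haar moments give
$$\mathbb E\operatorname{tr}Z_v(\beta_v-\beta)=\frac{\operatorname{tr}Z(\omega-\pi\otimes\beta)}{K+1},\qquad\mathbb E\operatorname{tr}\beta Z_v^2=\frac{a_0}{K+1},$$
$$\mathbb E\operatorname{tr}\beta_vZ_v^2=\frac{Ka_0+\operatorname{tr}\omega Z_0^2+\operatorname{tr}\omega^\Gamma(Z_0^\Gamma)^2}{(K+1)(K+2)} .$$
Here $\Gamma$ is transposition on $C$. The other three permutations in the third moment vanish because $\operatorname{tr}_CZ_0=0$.

The map $X\mapsto\operatorname{tr}(X)1-X^{\mathsf T}$ is completely positive, so $\omega^\Gamma\le1\otimes\beta$. The last trace is thus at most $Ka_0$. Also $\operatorname{tr}\omega Z_0^2\le2a_1+2a_2$. It follows that
$$\mathbb E\operatorname{tr}(\beta+\beta_v)Z_v^2\le\frac{3m}{K+1}.$$
Using $Z_v/3$ in the definition of $\Delta$ gives
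$$\mathbb E\,\Delta(\beta_v,\beta)\ge\frac{2\operatorname{tr}Z(\omega-\pi\otimes\beta)-m}{3(K+1)}.$$
Take the supremum over $Z$ and apply (1). Since $\chi=\mathbb E\,S(\beta_v\|\beta)$, we obtain $1-F\le6(K+1)\chi\le9K\chi$. ∎

The proof uses only three moments. By Carathéodory's theorem, we may replace Haar measure with a finitely supported distribution having the same moments. We do so below.

### D. Proof of Theorem 3

Let $\delta=G_K(\rho_{RA})$, and assume $\delta\theta_K>0$. We construct a random sequence of unit vectors $X\in A\otimes\bar A$, starting from $\sqrt\rho$. The construction is inspired by purification along quantum trajectories [21]. Each round has three steps.

1. Form the unit vector $\zeta=\sum_\mu|\mu\rangle\otimes h_\mu X$. Let $\gamma$ be its marginal on the index register $C=R\bar R$.

2. In an eigenbasis of $\gamma$, write
$$\gamma=\sum_iw_i\Pi_i/K+\gamma',$$
where $w_i>0$, the $\Pi_i$ are diagonal projectors of rank $K$, and $\gamma'\ge0$ is diagonal of rank less than $K$. To obtain this, repeatedly choose $K$ positive entries and subtract their minimum from each. Measure $C$ with operators $(w_i\Pi_i/K)^{1/2}\gamma^{-1/2}$ and $\gamma'^{1/2}\gamma^{-1/2}$, taking inverses on the support. Outcome $i$ has probability $w_i$. It leaves a unit vector $\xi$ whose marginal on $C$ is $\Pi_i/K$. We call this vector a *candidate*.

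3. For a candidate, measure the range of $\Pi_i$ with the rank-one measurement of Lemma 4. Otherwise, measure $C$ in any basis. The remaining vector is the new $X$.

Measuring $C$ does not change the average marginal on $A\bar A$. By (3), $\mathbb E\,XX^\dagger=\rho$ in every round. By Lemma 3 and nonnegativity of the defect, round $s$ satisfies
$$\mathbb E\big[\mathbf 1_{\rm cand}\,\ell(\xi)\big]\le\ell_s\le2s\eta.\tag{4}$$

*Candidates are frequent.* The average marginal of $\zeta$ on $RA$ is
$$\sum_{r,r',r''}|r\rangle\langle r'|\otimes X_{rr''}X_{r'r''}^\dagger=\rho_{RA}.$$
Let $P$ project onto the support of $\gamma'$. Then $P\zeta$ has Schmidt rank less than $K$ across $C:A\bar A$, and $\|\zeta-P\zeta\|^2\le\sum_iw_i$. Convexity and local monotonicity of $G_K$ give, in every round,
$$\Pr[\text{candidate}]\ge\delta.\tag{5}$$

*Candidates reveal little in total.* Step 1 preserves the marginal on $\bar A$. By concavity, no measurement of $C$ increases its average entropy. For a candidate, step 3 lowers that entropy by the quantity $\chi(\xi)$ of Lemma 4. The initial entropy is at most $\ln D$, so
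$$\sum_{\text{rounds}}\mathbb E\big[\mathbf 1_{\rm cand}\,\chi(\xi)\big]\le\ln D.\tag{6}$$

*Each candidate gives a code.* Identify the range of $\Pi_i$ with $\mathbb C^K$, and let $\alpha$ be the marginal of $\xi$ on $CA$. Since $\alpha_C=1/K$, there is a channel $\mathcal C$ with $\alpha=(\mathrm{id}\otimes\mathcal C)(\phi_K)$. By Lemma 4 and Uhlmann's theorem, some channel $\mathcal D$ acting on $A$ satisfies $F(\mathcal D(\alpha),\phi_K)\ge1-9K\chi(\xi)$.

Insert the channel of Lemma 2 between $\mathcal C$ and $\mathcal D$. The result is a code for one use of $\mathcal N$. The triangle inequality gives
$$\theta_K\le\Big(\sqrt{9K\chi(\xi)}+\sqrt{8\ell(\xi)}\Big)^2\le18K\chi(\xi)+16\ell(\xi).$$

Sum this inequality over the candidates in $t$ rounds, weighted by their probabilities. Equations (4)–(6) give
$$t\delta\theta_K\le18K\ln D+32t^2\eta .$$
Choose $t=\lceil36K\ln D/(\delta\theta_K)\rceil\le37K\ln D/(\delta\theta_K)$. Then
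$$\eta\ge\frac{\delta\theta_K}{64t}\ge\frac{(\delta\theta_K)^2}{2400K\ln D}.\qquad∎$$

## III. Classical simulation

Let $D=2^n$. Fix $K\ge2$ with $\theta_K>0$, and put
$$T_0=\lceil20000\,K\ln^2D/\theta_K^2\rceil .$$
Once their input tokens are fixed, consecutive steps of the model form an instrument $\{\Lambda_y\}$ on $A$, indexed by the output string $y$.

### A. Long windows have small rank

**Proposition 1.** *For any $m\ge1$, the instrument of any $mT_0$ consecutive steps has Kraus operators $c_{y,j}$, and there are matrices $d_{y,j}$, such that*
$$\operatorname{rank}(c_{y,j}-d_{y,j})<mK,\qquad\sum_{y,j}d_{y,j}^\dagger d_{y,j}\le2^{-m}\,1 .$$
*For each $y$, at most $D^4+D^2$ labels $j$ are needed.*

*Proof.* First let $m=1$. Start the memory in a full-rank state $\tau$, purified by $R$. Let $I_t$ and $g_t$ be the averages of $I(R:A)$ and $G_K$ after $t$ steps, evaluated on the states conditioned on the outputs. Neither average increases under an instrument on the memory. By Theorem 3 and Jensen's inequality,
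$$2\ln D\ge I_0-I_{T_0}\ge\frac{T_0\,\theta_K^2\,g_{T_0}^2}{2400K\ln D}.$$
Thus $g_{T_0}^2\le0.24$, and $g_{T_0}<0.49$.

A decomposition of the unnormalized output state for $y$ consists of vectors $c_{y,j}\sqrt\tau$, where the $c_{y,j}$ are Kraus operators of $\Lambda_y$. Under this identification, Schmidt rank is matrix rank. Hence we can choose matrices with $\operatorname{rank}(c_{y,j}-d_{y,j})<K$ and
$$\operatorname{tr}\tau E\le0.49,\qquad E=\sum_{y,j}d_{y,j}^\dagger d_{y,j}.$$

The operators $E$ arising from all choices that obey the rank condition form a convex set, since two choices can be scaled and concatenated. The function $\tau\mapsto\inf_E\operatorname{tr}\tau E$ is concave and nonnegative, so its bound $0.49$ extends to singular $\tau$. The minimax theorem now gives a single choice with $E\le\frac12\,1$.

For $m$ blocks, take the products $c=c_m\cdots c_1$ and $d=d_m\cdots d_1$. Summing over the labels one block at a time gives $\sum d^\dagger d\le2^{-m}1$. Moreover,
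$$c-d=\sum_{i=1}^mc_m\cdots c_{i+1}(c_i-d_i)d_{i-1}\cdots d_1$$
has rank less than $mK$.

Finally, fix $y$ and regard $c_{y,j}$ as a vector. The pairs $(|c_{y,j}\rangle\langle c_{y,j}|,\ d_{y,j}^\dagger d_{y,j})$ lie in a real space of dimension $D^4+D^2$. By the conic Carathéodory theorem, their sum is a nonnegative combination of at most that many of them. Rescaling the selected matrices completes the proof. ∎

### B. The classical model

**Proposition 2.** *Every quantum sequence model can be $\varepsilon$-simulated with*
$$O\big(K\lambda\,(bn^2/\theta_K^2+\lambda)\big)\ \text{bits}.$$

*Proof.* Divide the positions into windows of length $T=\lambda T_0$. For every window and its input string $x$, fix the matrices of Proposition 1 with $m=\lambda$. Choose a nonzero subspace $W_{x,y,j}$ of dimension at most $\lambda K$ that contains the range of $c_{y,j}-d_{y,j}$. In its unit sphere, fix a net of radius $\kappa=2^{-\lambda/2}$ with at most $(3/\kappa)^{2\lambda K}$ points.

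At the start of a window, the simulator holds a description of a pure state $\psi$. Initially, $\psi$ is sampled from an eigendecomposition of the initial state, which costs $n$ bits. During the window the simulator records the tokens. It samples each output with its exact quantum probability, given $\psi$ and this record.

At the end of the window, it samples $j$ with probability proportional to $\|c_{y,j}\psi\|^2$. It replaces the normalized vector $c_{y,j}\psi$ by the net point of $W_{x,y,j}$ nearest in trace distance. This point is described by $x$, $y$, $j$ and its index in the net. All older data are erased.

The simulator stores two windows of tokens, a position within the window, a label of $O(n)$ bits, and a net index of $O(K\lambda^2)$ bits. This is the claimed memory.

Without the replacements, the simulation would be exact by linearity. One replacement has trace-distance error at most $\|d_{y,j}\psi\|/\|c_{y,j}\psi\|+\kappa$. By Cauchy–Schwarz, its expected error, for every $\psi$, is at most
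$$\sum_{y,j}\|c_{y,j}\psi\|\,\|d_{y,j}\psi\|+\kappa\le2\kappa .$$
Introduce the replacements one at a time in chronological order. Each changes the output distribution by at most $2\kappa$, because the exact evolution that follows it is a quantum operation. The total error is at most $2\kappa L\le\varepsilon$. ∎

## IV. Quantum advantage and the threshold

### A. The Fourier translation task

This task is a scored, streaming version of Montanaro's distributed Fourier sampling [3], in the spirit of Ref. [4]. We include the analysis for completeness.

Let $N=2^\nu$. The input consists of independent uniform strings $f,g\in\{\pm1\}^N$, then a token $\mathsf H$, then $\nu$ tokens $\mathsf M$. Its length is $L\le3N$. The output is valid if its last $\nu$ bits form a string $s$ with $z_s^2\ge2$, where
$$z_s=N^{-1/2}\sum_{i\in\{0,1\}^\nu}f_ig_i(-1)^{s\cdot i}.$$

**Lemma 5.** *A classical model with $c$ bits scores at most $\frac12+8(1+c)(1+\ln N)/N$.*

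*Proof.* Fix the model's randomness. This also covers randomness shared between positions. For a real symmetric matrix $M$ with zero diagonal, the degree-two Bonami inequality [22] states that
$$\big(\mathbb E|f^{\mathsf T}Mf|^r\big)^{1/r}\le\sqrt2\,(r-1)\|M\|\qquad(r\ge2).$$
Condition on a memory value, of probability $p$, reached after reading $f$. Put $M=\mathbb E[ff^{\mathsf T}\mid\text{memory}]-1$, so that $\|M\|^2=\mathbb E[f^{\mathsf T}Mf\mid\text{memory}]$. Hölder's inequality with $r=2+\ln(1/p)$ gives $\|M\|\le\sqrt2e\,(1+\ln(1/p))$. The average of $\|M\|$ is therefore at most $\sqrt2e\,(1+c)$.

Let $g^s_i=g_i(-1)^{s\cdot i}$. Given the memory value and $g$, the output $s$ is fixed, and the mean of $z_s^2$ is $1+(g^s)^{\mathsf T}Mg^s/N$. Each $g^s$ is uniform. Taking $r=2+\ln N$ gives
$$\mathbb E_g\max_s|(g^s)^{\mathsf T}Mg^s|\le\sqrt2e\,(1+\ln N)\|M\| .$$
Thus the output satisfies $\mathbb E\,z_s^2\le1+2e^2(1+c)(1+\ln N)/N$. Markov's inequality finishes the proof. ∎

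### B. Proof of Theorem 2

For (a), apply Proposition 2 with $K=K_\star+1$, for which $\theta_K>1/K$. This gives the first bound.

For the second, consider the state produced by an optimal $K$-dimensional code. Its coherent information is at most $Q(\mathcal N)$, by the quantum capacity theorem [23]. Coherent information is convex and invariant under local unitaries, so twirling the state to an isotropic one cannot increase it. With $h_2$ the binary entropy in bits,
$$Q(\mathcal N)\ge\log K-h_2(\theta_K)-\theta_K\log(K^2-1).\tag{7}$$
For $K=\lceil2^{Q(\mathcal N)+2}\rceil$, this gives $\theta_K\ge1/(2\log K)=\Omega(1/n)$. Apply Proposition 2 again.

For (b), first consider a noiseless $N$-dimensional register in the uniform superposition. On a token $\pm1$, multiply the amplitude of $|0\rangle$ by that sign and shift the basis by $i\mapsto i-1\bmod N$. On $\mathsf H$, apply a Hadamard gate to every qubit. On $\mathsf M$, measure and output the first qubit, then permute the qubits cyclically. This weight-shared model outputs $s$ with probability $z_s^2/N$. By the central limit theorem, its score is
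$$1-\mathbb E\big[z_0^2\,\mathbf 1_{z_0^2<2}\big]\ \longrightarrow\ \operatorname{erfc}(1)+\frac{2}{e\sqrt\pi}>0.572 .$$

Now take an optimal code of dimension $K=K_\star$. Rotate the Kraus operators of $\mathcal D\mathcal N\mathcal C$ so that only one of them, $a$, has nonzero trace. Then $\|a\|_1\ge|\operatorname{tr}a|\ge K\sqrt{1-1/K}\ge K-1$. After absorbing a unitary into $\mathcal D$, we have $0\le a\le1$ and $\operatorname{tr}(1-a)\le1$. At least $K/2$ eigenvalues of $a$ are therefore at least $1-2/K$.

Choose a power of two $N\in(K/2400,K/1200]$, and place the register in the span of $N$ such eigenvectors. Start with the encoded uniform superposition. At every token, decode, perform the noiseless operation (extended arbitrarily outside this span), and encode again.

Consider the branch in which $a$ occurs at every step, with the outputs recorded coherently. Its unnormalized final vector is within $2L/K$ of the ideal one. The other branches contribute nonnegative probabilities. The score thus falls by at most $4L/K\le0.01$, and is at least $0.56$ for large $K$. Lemma 5 gives the classical lower bound. ∎

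### C. Proof of Theorem 1

**Lemma 6.** *If $Q(\mathcal E)>0$, then $K_\star(\mathcal E^{\otimes n})\ge2^{\Omega(n)}$. For every $r<1$, we have $K_\star\ge2^{rn}$ for large $n$ whenever $\|\mathcal E-\mathrm{id}\|_\diamond$ is below a positive constant depending on $r$.*

*Proof.* This is a standard concatenation argument. For every $r<1$ there is $\gamma>0$ such that, for all large $m$, some code stores at least $rm$ qubits in $m$ qubits and corrects $\gamma m$ errors [24].

Suppose each qubit suffers the channel $\mathrm{id}+\mathcal X$, where $\|\mathcal X\|_\diamond\le\epsilon_0=4^{-1/\gamma}$. Expand its $m$th tensor power. A term with at least one and at most $\gamma m$ factors $\mathcal X$ is corrected to a multiple of the identity. That multiple is zero, because $\mathcal X$ has traceless outputs. The logical error is therefore at most $2^m\epsilon_0^{\gamma m}=2^{-m}$. This proves the second claim.

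If $Q(\mathcal E)>0$, a constant number $n_0$ of uses transmits one qubit with diamond error at most $\epsilon_0$. Taking $r=1/2$ and $m=\lfloor n/n_0\rfloor$ proves the first claim. ∎

*Proof of Theorem 1.* If $Q(\mathcal E)=0$, then $Q(\mathcal N)=nQ(\mathcal E)=0$, and (7) gives $\theta_2>0.18$. Proposition 2 with $K=2$ proves (a). Part (b) follows from Lemma 6 and Theorem 2(b). ∎

## References

[1] H. Zhao and D.-L. Deng, *Entanglement-induced provable and robust quantum learning advantages*, arXiv:2410.03094.

[2] E. R. Anschuetz, H.-Y. Hu, J.-L. Huang and X. Gao, PRX Quantum **4**, 020338 (2023); E. R. Anschuetz and X. Gao, arXiv:2402.08606.

[3] A. Montanaro, *Quantum states cannot be transmitted efficiently classically*, arXiv:1612.06546.

[4] W. Kretschmer et al., *Demonstrating an unconditional separation between quantum and classical information resources*, arXiv:2509.07255.

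[5] H. Zhao et al., *Exponential quantum advantage in processing massive classical data*, arXiv:2604.07639; A. Chaturvedi, *Exponential predictive advantage of qubits over bits*, arXiv:2612.47071.

[6] D. Aharonov, M. Ben-Or, R. Impagliazzo and N. Nisan, arXiv:quant-ph/9611028; A. A. Razborov, Quantum Inf. Comput. **4**, 222 (2004); A. W. Harrow and M. A. Nielsen, Phys. Rev. A **68**, 012308 (2003).

[7] O. Fawzi, A. Müller-Hermes and A. Shayeghi, *A lower bound on the space overhead of fault-tolerant quantum computation*, arXiv:2202.00119.

[8] K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim, Phys. Rev. Lett. **94**, 160502 (2005); G. Smith and J. Yard, Science **321**, 1812 (2008).

[9] *Disproving the PPT$^k$ conjecture for every $k$: no fixed power breaks entanglement for all PPT channels*, arXiv:2612.27195.

[10] M. Chen et al., *Quantum learning survives any memory loss short of total*, arXiv:2611.34474.

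[11] C. H. Bennett, D. P. DiVincenzo and J. A. Smolin, Phys. Rev. Lett. **78**, 3217 (1997); V. Giovannetti and R. Fazio, Phys. Rev. A **71**, 032314 (2005).

[12] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin and W. K. Wootters, Phys. Rev. A **54**, 3824 (1996); D. Bruß et al., Phys. Rev. A **57**, 2368 (1998).

[13] P. Hayden, R. Jozsa, D. Petz and A. Winter, Commun. Math. Phys. **246**, 359 (2004); M. Koashi and N. Imoto, Phys. Rev. A **66**, 022318 (2002).

[14] B. Schumacher and M. D. Westmoreland, *Approximate quantum error correction*, arXiv:quant-ph/0112106.

[15] O. Fawzi and R. Renner, *Quantum conditional mutual information and approximate Markov chains*, arXiv:1410.0664.

[16] B. Ibinson, N. Linden and A. Winter, Commun. Math. Phys. **277**, 289 (2008); M. Christandl, N. Schuch and A. Winter, Commun. Math. Phys. **311**, 397 (2012); R. Salzmann, B. Bergh and N. Datta, arXiv:2405.01532.

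[17] A. Kitaev, *Almost-idempotent quantum channels and approximate C\*-algebras*, arXiv:2405.02434.

[18] C. A. Fuchs and C. M. Caves, Open Syst. Inf. Dyn. **3**, 345 (1995).

[19] M. M. Wilde, Proc. R. Soc. A **471**, 20150338 (2015); M. Junge, R. Renner, D. Sutter, M. M. Wilde and A. Winter, Ann. Henri Poincaré **19**, 2955 (2018); T. Faulkner, S. Hollands, B. Swingle and Y. Wang, arXiv:2006.08002.

[20] K. Ball, Geom. Funct. Anal. **2**, 137 (1992).

[21] H. Maassen and B. Kümmerer, *Purification of quantum trajectories*, arXiv:quant-ph/0505084; L. Fidkowski, J. Haah and M. B. Hastings, Quantum **5**, 382 (2021).

[22] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chapter 9.

[23] I. Devetak, IEEE Trans. Inf. Theory **51**, 44 (2005).

[24] A. R. Calderbank and P. W. Shor, Phys. Rev. A **54**, 1098 (1996).
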